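# The conservation law of program search survives partial credit, at an exactly known rate

Claude

*Autonomous unpublished manuscript*

**Significance.** Practical program searches are told how much of the data each candidate reproduces. The known conservation law for program search covers only searches that are told whether a candidate is perfect. We show that when partial credit is reported within a fixed tolerance, the worst-case search for every sequence remains exponential in its Kolmogorov complexity. For deterministic reports on binary sequences, we find the best possible exponent.

**Abstract.** Silva proved that, for an all-or-nothing score and under conditions on the target and the reformulation, injected structure plus the logarithm of the remaining search is at least a fixed fraction of the target's Kolmogorov complexity. We remove the conditions and the fraction, and extend the law to graded scores with the optimal coefficient. Suppose that the matched fraction of a binary target $s$ of length $N$ is reported within a tolerance $\tau$. Let $c(\tau)$ be the least number of fair coin tosses whose fraction of heads has mean absolute deviation at most $\tau$. We construct a deterministic oracle against which every searcher $A$ that finds $s$ in $q$ queries obeys $K(A)+c(\tau)\log_2 q\ge K(s)-O(\log N)$. We then prove that no deterministic oracle of the same accuracy supports a smaller coefficient. The coefficient is $1$ for the all-or-nothing score, runs through $2,4,6,\dots$ as the tolerance falls, and is asymptotic to $1/(2\pi\tau^2)$. For the exact match score the logarithmic law fails. There we determine the number of queries, for every target and every amount of structure, within a factor $2+\varepsilon$ and logarithmic terms.

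---

A search for a program that generates a sequence is usually guided by partial credit. A candidate that gets 70% of the symbols right is preferred to one that gets 50%. Levin search [1] ignores such credit, and it may try about $2^{K(s)}$ candidates before it meets a generator of $s$, where $K$ is Kolmogorov complexity. How much of this cost can be removed by partial credit, or by knowledge built into the search?

Silva [2] answered the question about knowledge with a conservation law. For a target of length $N$, an instruction catalog of size $d$, and a reformulation $(\varphi,\psi)$ that reencodes the search problem,

$$K(\varphi,\psi)+\log(\mathrm{search})\ \ge\ \frac{\log(d-1)}{\log d}\,K(s)-O(\log N). \tag{1}$$

The proof (Theorem 6 and Remark 9 in the appendix of [2]) assumes an all-or-nothing score with a single, Kolmogorov-typical witness. The reformulation must have polynomial size and must preserve both the coupling structure and the single witness. Graded scores are not covered, and reformulations that multiply witnesses are left open.

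We prove a law for graded scores that holds for every target, machine and reformulation. Its all-or-nothing case is Eq. 1 with the fraction replaced by $1$, and that case is elementary. The main result is the exact price of partial credit. Known methods for statistical queries [7–10] bound this price by $O(\tau^{-2})$. We determine its value at every tolerance.

## 1. Tolerance and the Conservation Law

The match score of a candidate is the fraction of target positions that it reproduces. An oracle is *$\tau$-accurate* if it reports this score with error at most $\tau$. Its report is a deterministic function of the target and of the candidates proposed so far. A run ends when a generator is proposed, so the searcher always has the all-or-nothing information as well. At $\tau=1/2$ the constant report $1/2$ is accurate, which gives the setting of Eq. 1.

The *exchange rate* $c(\tau)$ is the least $n\ge1$ such that the number $H_n$ of heads in $n$ fair tosses satisfies $\mathbb E\,|H_n/n-1/2|\le\tau$.

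| $\tau$ | $1/2$ | $[1/4,\,1/2)$ | $[3/16,\,1/4)$ | $[5/32,\,3/16)$ | $1/10$ | $\to0$ |
|---|---|---|---|---|---|---|
| $c(\tau)$ | 1 | 2 | 4 | 6 | 16 | $\sim1/(2\pi\tau^2)$ |

Our main theorem has two halves (SI Appendix A, Theorem 1). First, there is one explicit $\tau$-accurate oracle such that, whenever a searcher $A$ finds a binary target $s$ within $q$ queries with probability at least $1/2$,

$$K(A)+c(\tau)\log q\ \ge\ K(s)-O(\log N). \tag{2}$$

In words, doubling the search buys at most $c(\tau)$ bits of the target, and structure must supply the rest.

Second, the coefficient is optimal. On a machine that can print every string, every computable $\tau$-accurate oracle admits a searcher of constant description length that finds a target of complexity at least $c(\tau)\log q-O(1)$, with $\log q$ proportional to $N$. Any smaller coefficient therefore makes Eq. 2 false by $\Omega(N)$ bits.

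For the first half, the oracle forecasts each score from what it has already disclosed, and it reports the forecast whenever the tolerance allows. A random-walk potential shows that the forecast fails at most $c(\tau)-1$ times. Locating each failure costs $\log q$ bits, and so does locating the final generator.

For the second half, we follow the set of targets consistent with the reports. By concentration of measure, while this set is not tiny there is a query on which two rich parts of it have scores more than $2\tau$ apart. The oracle must separate the two parts. The searcher can force such a split at any of its queries, and can repeat the procedure inside the separated part to depth $c(\tau)-1$.

## 2. Results

### 2.1 The Law Needs No Conditions on the Reformulation

A fixed search method run on a reencoded problem, followed by the map $\psi$ back to programs, is a searcher of complexity at most $K(\varphi,\psi)+O(1)$. Eq. 2 therefore applies to every reformulation, with any number of generators on either side. The form of the law stated in [2] with the coupling budget also survives when witnesses are multiplied (Proposition 3), which answers the question left open there.

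### 2.2 The Law Also Holds on Fixed Landscapes

Our oracle remembers earlier queries, but Eq. 2 also holds for every searcher that succeeds on all fixed score functions within $\tau$ of the match score. Moreover, each target has a single such function on which all searchers need $K(A)+\log q\ge K(s)/c(\tau)-O(\log N)$ (Theorem 2). Conversely, one searcher attains the rate $c(2\tau)$ however the errors are chosen (Proposition 1).

### 2.3 The Order of the Rate Does Not Depend on the Alphabet

On every finite alphabet with at least two symbols, the optimal rate lies between $c(\tau)$ and $\lceil\tau^{-2}\rceil$. It equals $1$ at $\tau=1/2$ (Proposition 2).

### 2.4 An Exact Score Obeys a Linear Law

With exact scores, $O(K(s)+\log N)$ queries suffice, so some tolerance is necessary for Eq. 2. Structure then trades against the number of queries itself. Theorem 3 gives this trade for each target in terms of the algorithmic probability of the Hamming balls around it. Uniformly random queries come within a factor $2+\varepsilon$ of the best adaptive searcher, up to logarithmic terms.

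## 3. Discussion

Three lines of work are close to ours. The first bounds search by information. The all-or-nothing case of Eq. 2 and Proposition 3 are direct applications of Levin's coding theorem [3], in the spirit of Borenstein and Poli [4] and Montañez [5]. We claim no new technique for them. Theorem 3 uses the random queries of Erdős and Rényi [18] and a variant of the rate-distortion function of Vereshchagin and Vitányi [19].

The second studies statistical queries [6], of which an approximate match score is an instance. Correcting a forecast only when it fails is the method of Feldman [7, 8] and of Hardt and Rothblum [9]. Dwork et al. [10] used such corrections to compress transcripts, and Rakhlin, Sridharan and Tewari [11] bound sequential covers by a similar count. Our potential follows Cover [12] and Rakhlin, Shamir and Sridharan [13]. These arguments bound the number of transcripts from above, and such a bound need not be the true growth exponent (see Bhaskar [14]). To our knowledge the matching bound against every oracle, and hence the exact rate, is new.

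The third finds geometric obstructions to rounding. We use the blowing-up lemma of Ahlswede, Gács and Körner [15] in the way that Gromov and Milman [16] derive Ramsey statements from concentration. Blondal et al. [17] used a Borsuk–Ulam argument to show that every completion of the class of large-margin halfspaces has unbounded Littlestone dimension. Their completions have no memory. We allow memory and determine the polynomial growth that remains.

The exact value $c(\tau)$ concerns binary targets and deterministic oracles fixed before the searcher. If the errors may depend on the searcher's code or on hidden coins, we locate the rate only between $c(2\tau)$ and $c(\tau)$, whose ratio tends to $4$. All our bounds count queries and leave the searcher's computation free.

## Materials and Methods

Logarithms are binary, $N\ge2$, and $\tau\in(0,1/2]$ is rational. Prefix complexity $K$ is always conditional on $N$, $\tau$ and the machine that runs the candidates, so $K(s)\le N+O(1)$ for binary $s$. Implied constants may depend on $\tau$, but not on $N$, the target, the searcher or the number of queries. We use two standard results.

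**Coding theorem** [3, Chapter 4]. If $P(z\mid y)\ge0$ is lower semicomputable and $\sum_zP(z\mid y)\le1$ for all $y$, then $K(z\mid y)\le-\log P(z\mid y)+O(1)$. Hence $K(z)\le K(y)-\log P(z\mid y)+O(1)$.

**Bounded differences** [20]. Let $F$ be a function of $N$ independent variables that changes by at most $1/N$ when one variable changes. Then each of the events $F\ge\mathbb EF+\varepsilon$ and $F\le\mathbb EF-\varepsilon$ has probability at most $e^{-2\varepsilon^2N}$.

---

# SI Appendix A. The Exchange Rate Theorem

## A.1 Definitions and Statement

**Definition 1 (Machine and match score).** A target is a string $s\in\{-1,1\}^N$. A machine is a computable map from candidates to outputs $x\in\{-1,0,1\}^N$, where $0$ marks a symbol not produced within the step limit. The machine is *complete* if a candidate with any prescribed output in $\{-1,1\}^N$ can be computed. Put $\langle x,s\rangle=\frac1N\sum_ix_is_i$ and $|x|=\frac1N\sum_i|x_i|$. The match score is

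$$m(x,s)=\tfrac1N\#\{i:x_i=s_i\}=\tfrac12\bigl(|x|+\langle x,s\rangle\bigr).$$

**Definition 2 (Oracle and searcher).** A $\tau$-accurate oracle maps a target and a nonempty list of candidates to a rational number within $\tau$ of the match score of the last candidate. A searcher is a probabilistic program that proposes candidates and receives the reports. It *finds* $s$ when it proposes a candidate with output $s$.

**Definition 3 (Exchange rate).** Let $S_n$ be a sum of $n$ independent uniform signs, with $S_0=0$. For $n\ge1$ put $\rho_n=\mathbb E|S_n|/n$. For $t>0$ put $c(t)=\min\{n\ge1:\rho_n\le2t\}$. We write $c=c(\tau)$.

For odd $n$, each sign has correlation $\Pr[S_{n-1}=0]$ with $\operatorname{sgn}S_n$, so $\rho_n=\Pr[S_{n-1}=0]$. Together with $\mathbb E|S_{2k+1}|=\mathbb E|S_{2k}|+\Pr[S_{2k}=0]$, this gives de Moivre's formula

$$\rho_1=1,\qquad \rho_{2k}=\rho_{2k+1}=\binom{2k}{k}4^{-k}\quad(k\ge1).$$

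Thus $c$ is $1$ or even, and Stirling's formula gives $c\sim1/(2\pi\tau^2)$.

**Theorem 1 (Exchange Rate Theorem).**

(a) *On every machine there is a computable $\tau$-accurate oracle with the following property. For any searcher $A$, let $p_q(s)$ be the probability that $A$ finds $s$ within $q$ queries. With $L=\lfloor1/(2\tau)\rfloor+2$,*

$$\sum_sp_q(s)\le L^{c-1}q^{c}.$$

*Moreover, whenever $p_q(s)>0$,*

$$K(A)+c\log q+\log\frac1{p_q(s)}\ \ge\ K(s)-O(\log N).$$

(b) *There is an integer $C=C(\tau)$ such that the following holds on a complete machine when $q\ge2$ and $N\ge C\log q$. Against every $\tau$-accurate oracle, some deterministic searcher finds at least $(q/(3c))^c$ different targets within $q$ queries.*

(c) *Fix a complete machine and a $\tau$-accurate oracle, both computable uniformly in $N$. For large $N$ and $q=2^{\lfloor N/C\rfloor}$, some deterministic searcher with $K(A)=O(1)$ finds within $q$ queries a target with $K(s)\ge c\log q-O(1)$.*

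Section A.2 proves part (a), and Section A.3 proves parts (b) and (c).

## A.2 An Oracle That Is Rarely Surprised

For $0\le j\le c$ and $u\in\mathbb Z^N$, put

$$\Phi_j(u)=\frac1N\sum_i\mathbb E\,|u_i+S_{c-j}|.$$

The oracle keeps a state $(j,u)$, initially $(0,0)$. In a state with $j<c$, its *forecast* for an output $x$ is

$$h(x)=\tfrac12\bigl(|x|+\theta(x)\bigr),\qquad \theta(x)=\tfrac12\bigl(\Phi_{j+1}(u+x)-\Phi_{j+1}(u-x)\bigr).$$

It reports $h(x)+2\tau z$, where the *offset* $z$ is the integer of least absolute value that puts this number within $\tau$ of $m(x,s)$.

The query is a *surprise* if $z\ne0$, that is, if $|m(x,s)-h(x)|>\tau$. In that case $\sigma=\operatorname{sgn}z$ is the sign of $m(x,s)-h(x)$, and the state becomes $(j+1,u+\sigma x)$. Otherwise the state does not change.

**Lemma 1 (Few surprises).** *For every target and every sequence of queries there are at most $c-1$ surprises. In particular the forecast is always defined.*

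*Proof.* Let $\Psi=\Phi_j(u)-\langle u,s\rangle$. Jensen's inequality gives $\mathbb E|u_i+S_{c-j}|\ge|u_i|\ge u_is_i$, so $\Psi\ge0$ whenever $j\le c$. Initially $\Psi=c\rho_c\le2\tau c$.

For $j<c$ we have

$$\tfrac12\bigl(\Phi_{j+1}(u+x)+\Phi_{j+1}(u-x)\bigr)\le\Phi_j(u).$$

Indeed, a position with $x_i=\pm1$ contributes equally to both sides, and a position with $x_i=0$ is covered by Jensen's inequality. Hence $\Phi_{j+1}(u+\sigma x)\le\Phi_j(u)+\sigma\theta(x)$. At a surprise, the change in $\Psi$ is therefore at most

$$\sigma\bigl(\theta(x)-\langle x,s\rangle\bigr)=-2\,|m(x,s)-h(x)|<-2\tau.$$

After $c$ surprises $\Psi$ would be negative. ∎

*Proof of Theorem 1(a).* Fix the coins of $A$. The offsets then determine the states, the reports and the queries, with no further reference to $s$. A target found at query $t$ is thus determined by the first $t-1$ offsets.

At most $c-1$ offsets are nonzero. Given the earlier offsets, each has at most $L$ possible values, because the report lies in $[-\tau,1+\tau]$. The number of targets found at query $t$ is therefore at most

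$$\sum_{j<c}\binom{t-1}{j}L^j\le\bigl(1+(t-1)L\bigr)^{c-1}\le(tL)^{c-1}.$$

Summing over $t\le q$ and averaging over the coins proves the first inequality.

For the second we may assume $q\le2^N$, since it is otherwise trivial. Let $\bar q$ be the power of two in $[q,2q)$, so that $K(\bar q)=O(\log N)$. The function $s\mapsto p_{\bar q}(s)/(L^{c-1}\bar q^{\,c})$ is lower semicomputable from $(A,\bar q)$ and has sum at most $1$. Apply the coding theorem and use $p_{\bar q}(s)\ge p_q(s)$. ∎

## A.3 No Oracle Does Better

If $c=1$, part (b) follows by proposing $q$ distinct strings. Assume that $c\ge2$. Then $n=c-1$ is odd and $\rho:=\rho_n>2\tau$. Fix

$$0<\varepsilon<\frac{\rho-2\tau}{8n},\qquad \gamma=1-4n\varepsilon,\qquad \delta=e^{-\varepsilon^2N},\qquad r=\lfloor q/2\rfloor.$$

Choose $C$ so that $q\ge2$ and $N\ge C\log q$ imply

$$40\,\delta\,(r+1)^n\le1. \tag{3}$$

For $V\subseteq\{-1,1\}^N$, let $V^\eta$ be the set of strings within Hamming distance $\eta N$ of some member of $V$.

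**Lemma 2 (Blowing up [15]).** *Every product measure $\mu$ satisfies $\mu(V)\bigl(1-\mu(V^\varepsilon)\bigr)\le\delta$.*

*Proof.* Assume that $V$ is nonempty. Let $F$ be the distance to $V$ divided by $N$, and let $a=\mathbb EF$. Bounded differences gives $\mu(V)\le e^{-2a^2N}$, which suffices if $a\ge\varepsilon$. Otherwise it also gives $1-\mu(V^\varepsilon)\le e^{-2(\varepsilon-a)^2N}$, and $2a^2+2(\varepsilon-a)^2\ge\varepsilon^2$. ∎

We measure sets of targets by the law of a noisy majority of $n$ strings, of which $j$ have been fixed.

**Definition 4 (Models and mass).** A *model* is a pair $(j,u)$ with $0\le j\le n$ and $u\in\mathbb Z^N$, all $u_i\equiv j\pmod 2$. Let $\mu_{j,u}$ be the product measure on $\{-1,1\}^N$ whose $i$th coordinate has mean $g_j(u_i)$, where

$$g_j(v)=\gamma\,\mathbb E\operatorname{sgn}(v+S_{n-j}).$$

The *mass* of $V$ is $\alpha_{j,u}(V)=\mu_{j,u}(V^{j\varepsilon})$. For $j<n$ put

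$$G_j(u)=\frac\gamma N\sum_i\Pr[u_i+S_{n-1-j}=0].$$

The model is *admissible* if $j=n$ or $G_j(u)\ge\gamma\rho-j\varepsilon$.

Mass is monotone and subadditive in $V$. The model $(0,0)$ is admissible, because $G_0(0)=\gamma\rho$.

Under $\mu_{j,u}$, each coordinate takes each value with probability at least $(1-\gamma)/2=2n\varepsilon$. The mean distance from any fixed string is therefore at least $2n\varepsilon N$. By bounded differences, a ball of radius $n\varepsilon N$ has measure at most $\delta^2$. Hence

$$\alpha_{j,u}(V)\le\delta^2\,|V|. \tag{4}$$

**Lemma 3 (Forced split).** *Let $(j,u)$ be admissible, with $j<n$ and $\alpha_{j,u}(V)\ge20\delta$. Then there are $x\in\{-1,1\}^N$ and $V_+,V_-\subseteq V$ such that:*

1. *both models $(j+1,u\pm x)$ are admissible;*
2. *$\alpha_{j+1,u+x}(V_+)\ge1/2$ and $\alpha_{j+1,u-x}(V_-)\ge1/2$;*
3. *$m(x,s)-m(x,s')>2\tau$ for all $s\in V_+$ and $s'\in V_-$.*

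*Proof.* Put $W=V^{(j+1)\varepsilon}$. Lemma 2, applied to $V^{j\varepsilon}$, gives $\mu_{j,u}(W)\ge19/20$.

Draw $x$ uniformly and write $\mu_\pm=\mu_{j+1,u\pm x}$. We have $g_j(v)=\frac12\bigl(g_{j+1}(v+1)+g_{j+1}(v-1)\bigr)$, and the coordinates of $x$ are independent. Therefore

$$\mathbb E_x\,\mu_+=\mathbb E_x\,\mu_-=\mu_{j,u}.$$

By Markov's inequality, each of the two events $\mu_\pm(W)<3/4$ has probability at most $1/5$.

If $j+1<n$, then $G_{j+1}(u\pm x)$ is an average of $N$ independent terms in $[0,1]$, and its mean is $G_j(u)$. Each new model therefore fails to be admissible with probability at most $\delta^2$. If $j+1=n$, both are admissible by definition. Since $2/5+2\delta^2<1$, we can fix an $x$ for which item 1 holds and both $\mu_\pm(W)\ge3/4$.

Let $a_\pm$ be the mean of $m(x,y)$ for $y\sim\mu_\pm$. The integer $u_i+S_{n-1-j}$ is even, so

$$g_{j+1}(u_i+1)-g_{j+1}(u_i-1)=2\gamma\Pr[u_i+S_{n-1-j}=0].$$

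It follows that

$$a_+-a_-=\frac1{2N}\sum_ix_i\bigl(g_{j+1}(u_i+x_i)-g_{j+1}(u_i-x_i)\bigr)=G_j(u).$$

Define

$$V_+=\{s\in V:m(x,s)\ge a_+-(j+2)\varepsilon\},\qquad V_-=\{s\in V:m(x,s)\le a_-+(j+2)\varepsilon\}.$$

With probability at least $3/4-\delta^2\ge1/2$, a string $y\sim\mu_+$ lies in $W$ and has $m(x,y)\ge a_+-\varepsilon$. Such a $y$ is within distance $(j+1)\varepsilon N$ of some $s\in V$, and this $s$ belongs to $V_+$. This proves item 2 for $V_+$, and the argument for $V_-$ is symmetric.

Finally, since $j\le n-1$, the difference in item 3 is at least

$$G_j(u)-2(j+2)\varepsilon\ \ge\ \gamma\rho-(3j+4)\varepsilon\ \ge\ \rho-8n\varepsilon\ >\ 2\tau.\qquad∎$$

Now fix any $\tau$-accurate oracle. The *survivors* of a history of queries and reports are the targets for which the oracle gives those reports. For counting purposes we let a run continue after it has found its target.

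Put $T(k,t)=\sum_{i=0}^k\binom ti$. Then $T(k,t)\le(t+1)^k$ and $T(0,t)=T(k,0)=1$. For $k,t\ge1$ we have $T(k,t)=T(k,t-1)+T(k-1,t-1)$.

**Lemma 4 (Growth).** *Let $V$ be the set of survivors of a history, let $(j,u)$ be admissible, and let $0\le t\le r$. Some strategy with at most $t+r$ further queries finds at least*

$$r\cdot\min\Bigl\{\frac{\alpha_{j,u}(V)}{20\delta},\ T(n-j,t)\Bigr\}$$

*members of $V$.*

*Proof.* Write $\alpha=\alpha_{j,u}(V)$. By Eqs. 3 and 4, $|V|\ge\alpha/\delta^2\ge r\alpha/(20\delta)$. Proposing members of $V$ one after another therefore finds

$$\min\{r,|V|\}\ge r\min\{1,\alpha/(20\delta)\}$$

of them. This settles the cases $t=0$, $j=n$ and $\alpha<20\delta$.

In the remaining case we use induction on $t$, simultaneously for all histories and all admissible models. Query the string $x$ of Lemma 3. The reports partition $V$ into survivor sets $V_1,\dots,V_k$, and the searcher may continue differently on each.

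Suppose first that $\alpha_{j,u}(V_i)<20\delta\,T(n-j,t-1)$ for every $i$. Apply the induction hypothesis to every part with the model $(j,u)$. By subadditivity, the total number found is at least

$$r\sum_i\frac{\alpha_{j,u}(V_i)}{20\delta}\ge\frac{r\alpha}{20\delta}.$$

Otherwise some part, say $V_1$, has mass at least $20\delta\,T(n-j,t-1)$. By induction it yields $r\,T(n-j,t-1)$ targets. All members of $V_1$ received the same report, so their scores on $x$ differ by at most $2\tau$. Hence $V_1$ is disjoint from $V_\sigma$ for some sign $\sigma$.

The other parts cover $V_\sigma$, so their masses in the model $(j+1,u+\sigma x)$ sum to at least $1/2$. Apply the induction hypothesis to each of them with this model. Since $\sum_i\min\{b_i,T\}\ge\min\{\sum_ib_i,T\}$ for nonnegative numbers, together they yield at least

$$r\min\Bigl\{\frac1{40\delta},\ T(n-j-1,t-1)\Bigr\}=r\,T(n-j-1,t-1)$$

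targets, where the equality uses Eq. 3. The two contributions add to $r\,T(n-j,t)$. ∎

*Proof of Theorem 1(b) and (c).* Apply Lemma 4 to the empty history, the model $(0,0)$ and $t=r$. The mass is $1$. By Eq. 3, some searcher with $2r\le q$ queries finds at least

$$r\,T(n,r)\ge r\,(r/n)^n\ge\bigl(q/(3c)\bigr)^c$$

targets. This proves (b).

If the oracle is computable, a decision tree of depth $q$ that finds the most targets, among trees with queries in $\{-1,1\}^N$, can be computed from $N$ by exhaustive search. The searcher that computes and follows this tree has $K(A)=O(1)$. Among any $M$ strings, one has complexity at least $\log M$, by Kraft's inequality. This proves (c). ∎

## A.4 Landscapes, Alphabets and Reformulations

A *landscape* for $s$ is a rational-valued function $f$ on outputs with $|f(x)-m(x,s)|\le\tau$ for all $x$.

**Theorem 2 (Fixed landscapes).**

(a) *If $A$ finds $s$ within $q$ queries with probability at least $p>0$ on every landscape for $s$, then $K(A)+c\log(q/p)\ge K(s)-O(\log N)$.*

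(b) *Every $s$ has a landscape on which any searcher $A$ that finds $s$ within $q$ queries with probability $p>0$ satisfies $K(A)+\log(q/p)\ge K(s)/c-O(\log N)$.*

*Proof.* (a) Assume $q\le2^N$ and let $\bar q$ be the power of two in $[q,2q)$. We describe a sampler that does not know $s$. It keeps a state $(j,u)$ as in Section A.2, initially $(0,0)$.

In each round it draws $t\le\bar q$ uniformly and runs $A$ afresh, answering with the forecast $h$ of the current state. Let $x$ be the output of the $t$th query. With probability $1/3$ each, the sampler returns $x$, moves to $(j+1,u+x)$, or moves to $(j+1,u-x)$. It aborts if $j$ reaches $c$.

Suppose that every move so far used a true surprise for $s$ with its correct sign. Define a landscape by $f(x)=m(x,s)$ on the surprises of the current state and $f(x)=h(x)$ elsewhere. With the same coins, the runs of $A$ on $f$ and on $h$ make the same queries up to and including the first that is a surprise or has output $s$. Such a query occurs among the first $q$ with probability at least $p$.

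With probability at least $p/(3\bar q)$, the round therefore returns $s$ or makes another correct move. By Lemma 1 there are at most $c-1$ correct moves. The sampler thus returns $s$ with probability at least $(p/(3\bar q))^c$, and the coding theorem gives (a).

(b) Let $0\le\ell\le N$, and suppose that every landscape has a searcher with $K(A)+\log(q/p)\le\ell$. Modify the sampler so that each round draws $A$ with probability at least $2^{-K(A)}$ and draws $\bar q=2^i$, $i\ge0$, with probability $1/((i+1)(i+2))$. Each round is then correct with probability at least $2^{-\ell}/(6(\ell+3)^2)$. The coding theorem gives $K(s)\le c\ell+O(\log N)$, and (b) is the contrapositive. ∎

**Proposition 1 (A searcher for arbitrary errors).** *Let $c'=c(2\tau)$ and $q\ge2c'$, and let $N\ge C'\log q$ for a suitable $C'=C'(\tau)$. On a complete machine, a deterministic searcher computable from $N$ and $q$ finds each of $\lfloor q/c'\rfloor^{c'}$ targets within $q$ queries, for all reports with error at most $\tau$.*

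*Proof.* The case $c'=1$ is trivial. Otherwise $n=c'-1$ is odd, and we can choose $\gamma<1$ with $\gamma\rho_n>4\tau$. Put $r=\lfloor q/c'\rfloor$ and draw $n$ batches of $r$ uniform strings.

For each selection of one string per batch, create $r$ targets. Each is the coordinatewise majority of the selection, with every symbol flipped independently with probability $(1-\gamma)/2$. A target has expected match $(1+\gamma\rho_n)/2$ with each of its selected strings, $1/2$ with every other batch string, and at most $(1+\gamma^2)/2$ with every other target.

Apply bounded differences and a union bound over the $q^{O(1)}$ pairs. For large $C'$ there is an outcome in which all targets are distinct and, for each target, every selected string outscores the rest of its batch by more than $2\tau$. Exhaustive search finds such an outcome.

The searcher queries all the batches and keeps the string with the highest report in each. It then proposes the $r$ targets of that selection. ∎

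**Proposition 2 (Any alphabet).** *On an alphabet of size $b\ge2$, Theorems 1(a) and 2 hold with $\lceil\tau^{-2}\rceil$ in place of $c$ and with error $O(\log(N\log b))$. For $\tau=1/2$ they hold with rate $1$. Theorem 1(b) and (c) hold with $c$ unchanged.*

*Proof.* Represent each output by the vector $X$ of indicators of its symbols, scaled by $N^{-1/2}$, and represent the target likewise by $Y$. Then $m(x,s)=X\cdot Y$ and $\|X\|_2\le\|Y\|_2=1$.

Forecast $X\cdot w$, starting from $w=0$, and replace $w$ by $w+\sigma\tau X$ at a surprise of sign $\sigma$. Each surprise lowers $\|Y-w\|_2^2$ by more than $2\tau^2-\tau^2$, so there are fewer than $\tau^{-2}$ surprises. This bound replaces Lemma 1 in both proofs. For $\tau=1/2$, the constant forecast $1/2$ is never surprised. The last assertion follows by restricting targets and queries to two symbols. ∎

**Proposition 3 (Any numbers of witnesses).** *Let the score of a problem be the indicator of a $k$-element subset $Z$ of a finite set $Q$, with $K(Z\mid Q,k)\ge\log\binom{|Q|}k-\eta$. Let $\psi$ be a computable score-preserving map from a reencoded problem to this one. Let $Q'$ be a finite set of reencoded assignments, of which $k'\ge1$ score $1$. Then*

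$$K(\psi,Q'\mid Q,k)+\log\frac{|Q'|}{k'}\ \ge\ \log\frac{|Q|}{k}-\eta-O(1).$$

*Proof.* Let $\nu$ be the image under $\psi$ of the uniform measure on $Q'$, so that $\nu(Z)=k'/|Q'|$. The numbers $\nu(Z')/\binom{|Q|-1}{k-1}$ sum to at most $1$ over the $k$-element subsets $Z'$ of $Q$. Apply the coding theorem and use $\binom{|Q|}k=\frac{|Q|}k\binom{|Q|-1}{k-1}$. ∎

**Remark 1.** In the setting of [2], take $Q$ and $Q'$ to be the two witness cubes. Then $\log|Q|$ is the coupling budget, and the remaining search is $\Omega(|Q'|/k')$ by Corollary 1 there. A reformulation that preserves the coupling structure determines $Q'$ up to logarithmically many bits. For the canonical scores of [2], the case $k=1$ therefore gives the bound of Theorem 6 there for every $k'$.

## A.5 The Exact Match Score

In this section the reports equal $m(x,s)$. Write $D(y,s)$ for Hamming distance. For integers $1\le\Delta\le N$ and $a\ge0$, put

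$$w_s(\Delta)=\log\sum_{y:\,D(y,s)\le\Delta}2^{K(s)-K(y)},\qquad \Lambda_s(a)=\max_\Delta\frac{\max\{w_s(\Delta)-a,\,0\}}{\log(2\Delta+1)}.$$

Kraft's inequality gives $w_s(\Delta)\le K(s)$, and hence $\Lambda_s(a)\le K(s)$.

**Theorem 3 (Linear law).** *The following hold for every target $s$ and every $a$.*

(a) *If $K(A)\le a$ and $A$ finds $s$ within $q$ queries with probability at least $1/2$, then $q\ge\Lambda_s(a)-O(\log N)$.*

(b) *On a complete machine, for every $\varepsilon\in(0,1]$, some searcher with $K(A)\le a+O_\varepsilon(\log N)$ finds $s$ with probability at least $1/2$ within $(2+\varepsilon)\Lambda_s(a)+O_\varepsilon(\log N)$ queries.*

*Proof.* (a) We may assume $q\le N$. Fix $\Delta$. Draw a string $y$ with probability at least $2^{-K(y)}$, and draw $t\le q$ uniformly. Run $A$, answering each query $x$ by $m(x,y)+z/N$ with a fresh uniform integer $z\in[-\Delta,\Delta]$. Return the output of query $t$.

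If $D(y,s)\le\Delta$, each answer is correct for $s$ with probability $1/(2\Delta+1)$. The procedure therefore returns $s$ with probability at least

$$2^{w_s(\Delta)-K(s)}\,(2\Delta+1)^{-q}/(2q).$$

The coding theorem gives $w_s(\Delta)\le a+q\log(2\Delta+1)+O(\log N)$ for every $\Delta$, which proves (a).

(b) We may assume $a\le K(s)$, since $\Lambda_s(K(s))=0$. Enumerate the binary strings of length $N$ with complexity at most $K(s)$, and give each one of $M=2^a$ colors as it appears. For a Hamming ball $B$, let $n(B)$ count the strings enumerated so far in $B$, and let $n(B,i)$ count those of color $i$. Consider

$$\sum_{B,\,i}2^{\,n(B,i)}(1+1/M)^{-n(B)}.$$

Giving the new string a uniformly random color leaves this sum unchanged in expectation. We give it the first color that does not increase the sum. The sum starts at no more than $(N+1)2^NM$, so at all times

$$n(B,i)\le2n(B)/M+O(N).$$

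The searcher is told $K(s)$, $a$, the color of $s$, and a number $q$. It makes $q$ uniformly random queries in $\{-1,1\}^N$. It then proposes the first enumerated string that has the given color and agrees with all the reports.

Write $\Lambda=\Lambda_s(a)$. The ball of radius $\Delta$ around $s$ contains at most $2^{w_s(\Delta)}$ enumerated strings. The number of rivals of the same color at distance $\Delta$ is therefore at most $O(N)(2\Delta+1)^\Lambda$, and it is also at most $N^\Delta$. Each rival agrees with one report with probability $\Pr[S_\Delta=0]\le(\Delta+1)^{-1/2}$.

Choose $\Delta_0$ so that $2\Delta+1\le(\Delta+1)^{1+\varepsilon/2}$ for $\Delta\ge\Delta_0$, and take $q=\lceil(2+\varepsilon)\Lambda+C''\log N\rceil$. The expected number of surviving rivals at distance $\Delta$ is $O(N^{1-C''/2})$ for $\Delta\ge\Delta_0$, and at most $N^{\Delta_0-C''/2}$ for $\Delta<\Delta_0$. For large $C''=C''(\varepsilon)$ these numbers sum to at most $1/2$. ∎
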